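\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks[1]

\begin{document}

\title[Entropy and Permutation Inequalities]
{Non-Anticipating Multipliers and an Entropy Constant for Garsia's Permutation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Garsia's inequality bounds the maximal weighted partial sum of a randomly permuted zero-sum sequence when the multipliers are fixed. We ask what happens when each multiplier may depend on the earlier terms, subject to a sure bound on the sum of the squared multipliers. The best constant is then $H+O(\log(2+H))$, where $H$ is the Shannon entropy of the normalized squares of the sequence, and the order of the error is optimal. If the multipliers must also sum to zero, the worst constant for $n$ terms is asymptotic to $\frac12\log\log n$. If only the order of a fixed list of multipliers may be adapted, the constant is bounded.
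\end{abstract}

\maketitle

\section{Introduction: A Question about Multipliers}

Take $n\ge2$ real numbers $\X=\{x_1,\dots,x_n\}$, repetitions allowed, with
$$
x_1+\cdots+x_n=0\quad\text{and}\quad B=x_1^2+\cdots+x_n^2>0 .
$$
Draw them one at a time without replacement to get $X_1,\dots,X_n$, and put $\F_k=\sigma(X_1,\dots,X_k)$ and $S_k=X_1+\cdots+X_k$. For multipliers $a_1,\dots,a_n$ we consider
$$
W_k=a_1X_1+\cdots+a_kX_k\quad\text{and}\quad W^*=\max_{1\le k\le n}|W_k|.
$$
When the multipliers are fixed and $\sum a_k^2\le1$, Garsia (1970, 3.7.20) gives $E(W^*)^2\le80B/(n-1)$. Pozdnyakov and Steele (2012) recover nearly the same bound from the martingale
\begin{equation}\label{eq:PS}
W_k+\frac{a_1+\cdots+a_k}{n-k}S_k,\qquad 1\le k<n.
\end{equation}
They point out that \eqref{eq:PS} remains a martingale for \emph{non-anticipating} multipliers, that is, when $a_k$ is $\F_{k-1}$-measurable, but their inequalities for $W^*$ concern only fixed ones. What becomes of Garsia's inequality for the larger class?

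Call the multipliers \emph{admissible} if they are non-anticipating and $\sum a_k^2\le1$ for every outcome. One may think of a card counter who bets on a shuffled deck with a quadratic budget for the stakes. The best constant for $\X$ is
$$
\Gamma(\X)=\frac nB\sup\{E(W^*)^2: a\text{ admissible}\}.
$$
We find that it is an entropy. Put $p_i=x_i^2/B$ and $H=\sum_ip_i\log(1/p_i)$, with natural logarithms. Then, for every $\X$,
\begin{equation}\label{eq:main}
|\Gamma(\X)-H|\le C\log(2+H).
\end{equation}
Here and below, $C$ is an absolute constant that may change from line to line. Thus Garsia's inequality survives on a family of populations exactly when their entropies are bounded, and the worst constant for $n$ numbers is asymptotic to $\log n$.

We first obtain a simple explicit upper bound, and then sharpen it and match it with a betting strategy. The result is Theorem~\ref{thm:main}, which contains \eqref{eq:main} and also measures the effect of cancellation among the multipliers. The discrete bridge shows that the error term has the right order. Finally, we see how the answer changes when the total of the multipliers is fixed in advance.

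\section{Counting Down and Two Basic Estimates}

We scale so that $B=n$, and we let $Y$ be a single uniform draw from $\X$, so $EY=0$ and $EY^2=1$. It is convenient to index time by the number of items that remain:
$$
Y_m=X_{n+1-m},\qquad b_m=a_{n+1-m},\qquad \G_m=\F_{n-m}.
$$
Given $\G_m$, the values $Y_1,\dots,Y_m$ are a known list in uniformly random order. A sequence $c$ is \emph{predictable} if each $c_m$ is $\G_m$-measurable. Put
$$
\mu_m=E[Y_m|\G_m]=\frac1m\sum_{j\le m}Y_j\quad\text{and}\quad d_m=Y_m-\mu_m .
$$
Then $\mu_n=0$, and $\mu_{m-1}=\mu_m-d_m/(m-1)$ for $m\ge2$. We write $\|c\|$ for the Euclidean norm of a sequence, $\|\cdot\|_2$ for the norm of $L^2(P)$, and
$$
[u]^*=\max_{0\le l\le n}\Big|\sum_{m>l}u_m\Big| .
$$
Products of sequences are termwise, so $W^*=[bY]^*$.

Two standard facts will be used. First, for any $f$, the averages $m^{-1}\sum_{j\le m}f(Y_j)$ form a martingale as $m$ decreases, with variance at most $\Var f(Y)/m$. In particular, Doob's inequality gives
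\begin{equation}\label{eq:maxav}
E\max_{m\ge l}\mu_m^2\le4/l,
\end{equation}
a form of the Max-Averages inequality of Pozdnyakov and Steele. Second, we have $\Cov(f(Y_i),g(Y_j))=-\Cov(f(Y),g(Y))/(n-1)$ for $i\ne j$, and hence
\begin{equation}\label{eq:var}
\Var\sum_mf_m(Y_m)\le\frac n{n-1}\sum_m\Var f_m(Y)\le2\sum_mEf_m(Y)^2 .
\end{equation}

\begin{lemma}\label{lem:mart}
If $c$ is predictable and $\|c\|^2\le t$ always, then
$$
E\Big(\sum c_md_m\Big)^2\le E\sum c_m^2Y_m^2\le t\quad\text{and}\quad E([cd]^*)^2\le4t .
$$
\end{lemma}

\begin{proof}
Since $E[Y_m^2|\G_m]=E[Y_1^2|\G_m]$, we have $E\sum c_m^2Y_m^2=E[Y_1^2\|c\|^2]\le t$. The rest follows from orthogonality and Doob's inequality.
\end{proof}

Call the draw $Y_m$ \emph{large} if $Y_m^2>m$, and let $\chi_m$ be the indicator of this event. Large draws are of little use to the gambler, even when all of them count in the gambler's favor.

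\begin{lemma}\label{lem:large}
If $c$ is predictable and $\|c\|\le1$ always, then $E(\sum|c_mY_m|\chi_m)^2\le3$.
\end{lemma}

\begin{proof}
Put $L_m=|c_mY_m|\chi_m$, so $E\sum L_m^2\le1$. Note that at most $y^2$ positive integers are smaller than $y^2$. For $m\ge2$, Cauchy's inequality and exchangeability therefore give
$$
E\Big[\sum_{j<m}L_j\Big|\G_{m-1}\Big]^2\le E\Big[\sum_{j<m}c_j^2Y_j^2\Big|\G_{m-1}\Big]E\Big[\sum_{j<m}\chi_j\Big|\G_{m-1}\Big]\le E[Y_1^2|\G_{m-1}]^2 .
$$
As $L_m$ is $\G_{m-1}$-measurable, we get $E(\sum L_m)^2\le1+2E[Y_1^2\sum_{m\ge2}L_m]$. The same reasoning gives
$$
E\Big[Y_1^2\sum_{m\ge2}L_m\Big]^2\le E\Big[Y_1^2\sum_{m\ge2}c_m^2Y_m^2\Big]E\Big[Y_1^2\sum_{m\ge2}\chi_m\Big]\le E[Y_1^2Y_2^2]^2,
$$
and $E[Y_1^2Y_2^2]\le1$ because $\Cov(Y_1^2,Y_2^2)\le0$.
\end{proof}

\section{A First Entropy Inequality}

The entropy comes from the draws that are not large. For an integer $1\le V\le n$, define
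$$
H_V=\sum_ip_i\log^+\frac{V}{np_i}=E\Big[Y^2\log^+\frac V{Y^2}\Big],
$$
where zero values contribute nothing. Note that $H_n=H$. The discrete counterpart is
$$
h(m)=\sum_{j\le m}\frac1jE[Y^2;Y^2\le j],\qquad h(0)=0 .
$$
For $u>0$, the sum of $1/j$ over the integers $u\le j\le V$ differs from $\log^+(V/u)$ by at most $1+\log^+(1/u)$. Since $u\log^+(1/u)\le1$, we have
\begin{equation}\label{eq:hH}
|h(V)-H_V|\le2,\qquad\text{and also}\qquad 0\le h(m)-h(m-1)\le1/m .
\end{equation}

Write $y^{(m)}=y\one\{y^2\le m\}$, fix $1\le N\le n$, and put
$$
\nu_m=E[Y_m^{(m)}|\G_m]=\frac1m\sum_{j\le m}Y_j^{(m)}\quad\text{and}\quad F=\Big(\sum_{m\le N}\nu_m^2\Big)^{1/2}.
$$

\begin{lemma}\label{lem:F}
We have $EF^2\le h(N)+1$ and $EF^4\le C(1+h(N))^2$.
\end{lemma}

\begin{proof}
The variances of $\nu_1,\dots,\nu_N$ sum to at most $h(N)$. Also $E\nu_m=-E[Y;Y^2>m]$, so, with $Y'$ an independent copy of $Y$,
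$$
\sum_m(E\nu_m)^2\le E\big[|YY'|\min(Y^2,Y'^2)\big]\le E[Y^2Y'^2]=1 .
$$
This proves the first bound.

Let $F_{ij}$ be the value of $F$ after $Y_i$ and $Y_j$ are swapped, where $i<j$. The swap changes $\nu_m$ only for $i\le m<j$, and then by $(Y_j^{(m)}-Y_i^{(m)})/m$. Since $\sum_m(y^{(m)}/m)^2\le2$ for every $y$, we have $|F-F_{ij}|\le3$. A uniform permutation can be conditioned on its $j$th entry by at most one swap, so for $f\ge0$,
\begin{equation}\label{eq:cond}
E[F^2f(Y_j)]\le E(F+3)^2\,Ef(Y)\le C(1+h(N))Ef(Y).
\end{equation}
Moreover,
$$
\frac1n\sum_{i<j}(F-F_{ij})^2\le T:=\frac2n\sum_{m\le N}\frac1{m^2}\sum_{i\le m<j}\big\{(Y_i^{(m)})^2+(Y_j^{(m)})^2\big\},
$$
and $ET\le4h(N)$. The spectral gap for random transpositions (Diaconis and Shahshahani (1981)) says that $\Var\Phi\le(2n)^{-1}\sum_{i<j}E(\Phi-\Phi_{ij})^2$ for every function $\Phi$ of a uniform permutation. By symmetry, $E(F^2-F_{ij}^2)^2\le4E[F^2(F-F_{ij})^2]$. Hence $\Var F^2\le2E[F^2T]$, and \eqref{eq:cond} applies to each summand of $T$.
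\end{proof}

Now let $b$ be admissible, and define
\begin{equation}\label{eq:xi}
\bar\mu_m=\mu_m\one\{m\le N\}\quad\text{and}\quad\xi=[b(d+\bar\mu)]^* .
\end{equation}
Thus $\xi$ is $W^*$ with the early drift removed, and $\xi=W^*$ if $N=n$. For $m\le N$ we split
$$
d_m+\bar\mu_m=Y_m=Y_m\chi_m+(Y_m^{(m)}-\nu_m)+\nu_m .
$$
The first terms are handled by Lemma~\ref{lem:large}, and the last terms contribute at most $F$ by Cauchy's inequality. The middle terms, together with the $d_m$ for $m>N$, are martingale differences whose conditional variances are at most $E[Y_m^2|\G_m]$. By Lemma~\ref{lem:mart} and Doob's inequality we conclude that
\begin{equation}\label{eq:crude}
\xi\le F+\zeta,\quad\text{where }\zeta\ge0\text{ and }\|\zeta\|_2\le2+\sqrt3 .
\end{equation}
Taking $N=n$ gives an explicit bound.

\begin{proposition}[Entropy Maximal Inequality]\label{prop:explicit}
For admissible multipliers,
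$$
E\max_{1\le k\le n}\Big|\sum_{i\le k}a_iX_i\Big|^2\le\big(4+\sqrt{H+3}\big)^2\,\frac Bn .
$$
\end{proposition}

Since $H\le\log n$, Garsia's constant $80$ is valid for all admissible multipliers as long as $n\le10^9$. We will see that no constant is valid for all $n$.

\section{Hardy's Sum for a Permuted Sample}

The favorable bets are measured by $\sum\mu_m^2$. By exchangeability, this has the law of $\sum(S_k/k)^2$, the sum in Hardy's inequality. Put
$$
K_m=m\mu_m^2,\qquad\delta_m=\frac{d_m^2}{m-1},\qquad K_0=\delta_1=0,
$$
and note that $EK_m\le1$. Squaring the recursion for $\mu_m$ and summing, we find
\begin{equation}\label{eq:identity}
\sum_{l<j\le m}(\mu_j^2+2\mu_jd_j)=K_m-K_l+\sum_{l<j\le m}\delta_j .
\end{equation}
The same telescoping drives Elliott's (1926) proof of Hardy's inequality. Its value here is that the last sum is nearly deterministic.

\begin{lemma}\label{lem:delta}
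The variable $\Lambda=\sum_j\chi_jY_j^2/j$ satisfies $P(\Lambda>t)\le C/t$ for $t>0$. For each interval $I=(l,m]$ with $0\le l\le m\le n$, there is an $R_I\ge0$ with $ER_I\le C$ and
$$
-R_I\le\sum_{j\in I}\delta_j-\{h(m)-h(l)\}\le R_I+\Lambda .
$$
\end{lemma}

\begin{proof}
We have $E|d_j^2-Y_j^2|\le3/\sqrt j$, so $\sum_jE|\delta_j-Y_j^2/j|\le C$. The sum $\sum_{j\in I}(Y_j^{(j)})^2/j$ has mean $h(m)-h(l)$, and by \eqref{eq:var} its variance is at most
$$
2\sum_jj^{-2}E[Y^4;Y^2\le j]\le4 .
$$
The remaining part of $\sum_{j\in I}Y_j^2/j$ lies in $[0,\Lambda]$. This proves the second assertion.

For the first, we may assume $t\ge1$. Put $\Lambda_t=\sum_j\chi_j\min(Y_j^2/j,t)$. Comparison with integrals and \eqref{eq:var} give
\begin{align*}
E\Lambda_t&\le E\int_0^{Y^2}\min(Y^2/u,t)\,du=1+\log t,\\
\Var\Lambda_t&\le2E\int_0^\infty\min(Y^2/u,t)^2\,du=4t .
\end{align*}
Hence $P(\Lambda>t)\le P(\Lambda_t\ge t)\le E\Lambda_t^2/t^2\le C/t$.
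\end{proof}

\begin{proposition}[Concentration of Hardy's Sum]\label{prop:hardy}
Let $I=(l,m]$ and $\gamma\ge1$ satisfy $|h(m)-h(l)-\gamma|\le2$. If $q=\min(2\gamma,\sum_{j\in I}\mu_j^2)$, then
$$
E(\gamma-q)\le C\quad\text{and}\quad E(\gamma-q)^2\le C\gamma .
$$
\end{proposition}

\begin{proof}
Put $Q_j=\sum_{j\le i\le m}\mu_i^2$ and $U=\sum_{j\in I}\mu_jd_j\one\{Q_j\le2\gamma\}$. Then $EU=0$, and $EU^2\le2\gamma$ by Lemma~\ref{lem:mart}. Put $R=2+R_I+K_l+K_m$, so $ER\le C$.

If $\sum_{j\in I}\mu_j^2\le2\gamma$, then \eqref{eq:identity} and Lemma~\ref{lem:delta} give
$$
\gamma-R-2U\le q\le\gamma+R+\Lambda-2U .
$$
Otherwise, let $\tau$ be the largest $j\in I$ with $Q_j>2\gamma$. Since $\mu_\tau^2\le K_\tau$, identity \eqref{eq:identity} on $(\tau,m]$ gives
$$
q=2\gamma<Q_\tau\le K_m+\sum_{j\in I}\delta_j-2U\le\gamma+R+\Lambda-2U .
$$
In both cases,
$$
2U-R-\Lambda\le\gamma-q\le\max(R+2U,-\gamma)\le R+2U+U^2/\gamma .
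$$
Taking expectations proves the first bound. Since $|\gamma-q|\le\gamma$, we also have $|\gamma-q|\le2|U|+\min(R+\Lambda,\gamma)$. The second bound follows, because $P(R+\Lambda>t)\le C/t$ implies $E\min(R+\Lambda,\gamma)^2\le C\gamma$.
\end{proof}

The case $I=(0,n]$, $\gamma=H$ is of separate interest. Along any sequence of populations with $H\to\infty$, it shows that
$$
\frac n{BH}\sum_{k=1}^n\Big(\frac{S_k}k\Big)^2\to1\quad\text{in probability}.
$$
The \emph{mean} of $(n/B)\sum(S_k/k)^2$ is $\sum(n-k)/(k(n-1))\sim\log n$, whatever the population. The gambler's budget has to hold for every outcome, and this is why the typical value is the one that matters.

\section{Cancellation and the Sharp Upper Bound}

Pozdnyakov and Steele measure cancellation among the multipliers by the ratio $V_n(a)=\max_{k<n}(a_1+\cdots+a_k)^2/\sum a_k^2$. For an integer $1\le V\le n$, define $\Gamma_V(\X)$ as we defined $\Gamma(\X)$, but with the extra requirement that
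\begin{equation}\label{eq:V}
\max_{k<n}(a_1+\cdots+a_k)^2\le V\sum_ka_k^2\quad\text{for every outcome}.
\end{equation}
By Cauchy's inequality, $\Gamma_n=\Gamma$. We need one more tail bound, of the type found by Dubins and Savage (1965).

\begin{lemma}\label{lem:DS}
For predictable $r$, the variable $D(r)=\max_{0\le l\le n}\sum_{m>l}(2r_md_m-r_m^2)$ satisfies $P(D(r)>t)\le128/t$ for $t>0$.
\end{lemma}

\begin{proof}
For $i\ge0$, put $r_m^{(i)}=r_m\one\{\sum_{j\ge m}r_j^2\le2^it\}$. This sequence is predictable, and $\|r^{(i)}\|^2\le2^it$. Suppose the sum over $m>l$ exceeds $t$. Let $v=\sum_{m>l}r_m^2$, and take the least $i\ge0$ with $v\le2^it$. Then $2[r^{(i)}d]^*>t+v\ge2^{i-1}t$. By Lemma~\ref{lem:mart}, this event has probability at most $64\cdot2^{-i}/t$, and we sum over $i$.
\end{proof}

Let $a$ be admissible and satisfy \eqref{eq:V}. Put
$$
A=\lceil H_V\rceil+2\quad\text{and}\quad N=\min(n,AV),
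$$
and use this $N$ in \eqref{eq:xi}. By \eqref{eq:hH}, we have $h(N)\le H_V+2+\log A\le2A$.

First we dispose of the early drift. If $s_{m-1}=s_m+b_m$ for all $m$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{m>l}b_m\mu_m=s_l\mu_l+\sum_{m>l}\frac{s_{m-1}}{m-1}d_m,\qquad l\ge1,
\end{equation}
which is the identity behind \eqref{eq:PS}. Take $s_l=\sum_{m>l}b_m$, so $s_l^2\le V$ for $l\ge1$. If $N<n$, then \eqref{eq:maxav} and Lemma~\ref{lem:mart} show that the maximum modulus of \eqref{eq:parts} over $l\ge N$ has $L^2$ norm at most $2\sqrt{V/N}+2\sqrt{2V/N}$. In all cases, then,
\begin{equation}\label{eq:early}
\|W^*\|_2\le\|\xi\|_2+5/\sqrt A .
\end{equation}

Next we compare the gambler with one who always stakes $\bar\mu_m$. For $u>0$ and either sign, put $r^\pm=\pm ub-\bar\mu$. Then
$$
\pm2ub_m(d_m+\bar\mu_m)=u^2b_m^2+(\bar\mu_m^2+2\bar\mu_md_m)+\big(2r_m^\pm d_m-(r_m^\pm)^2\big).
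$$
Summing over $m>l$ and using \eqref{eq:identity} and Lemma~\ref{lem:delta}, we get
$$
2u\xi\le u^2+h(N)+K_N+R_{(0,N]}+\Lambda+D(r^+)+D(r^-).
$$
Take $u^2=h(N)+t$ with $t>0$. If $\xi>u$, the last five terms sum to more than $t$. Each has a tail bounded by $C/t$, so
\begin{equation}\label{eq:weak}
P(\xi^2>h(N)+t)\le C/t .
\end{equation}

This tail is not integrable, so for large values we return to \eqref{eq:crude} and Lemma~\ref{lem:F}:
$$
E[\xi^2;\xi>A]\le4E\zeta^2+4E[F^2;F>A/2]\le C+16EF^4/A^2\le C .
$$
Integrating \eqref{eq:weak} over $1\le t\le A^2$ now gives $E\xi^2\le h(N)+C\log A$. In particular $E\xi^2\le CA$, so \eqref{eq:early} yields $E(W^*)^2\le E\xi^2+C$. This proves the first part of the next proposition. The second part is \eqref{eq:weak} with $V=N=n$.

\begin{proposition}\label{prop:upper}
For $1\le V\le n$ we have $\Gamma_V(\X)\le H_V+C\log(2+H_V)$. Moreover, all admissible multipliers satisfy the weak-type inequality
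$$
P\big\{(W^*)^2>(H+t)B/n\big\}\le C/t,\qquad t>0 .
$$
\end{proposition}

\section{A Strategy that Collects the Entropy}

A good stake is proportional to $\mu_m$, but the right constant of proportionality depends on $\sum\mu_m^2$, which is not known in advance. We therefore reset the constant each time half of the remaining entropy has passed.

Put $g=h(V)$, and suppose $g\ge2$. Choose $J$ so that $g_0=2^{-J}g\in[1,2)$, and put $g_j=2^jg_0$. For $0\le j\le J$, let $m_j$ be the largest $m\le V$ with $h(m)\le g_j$. Then $g_j-1\le h(m_j)\le g_j$. The blocks $I_j=(m_{j-1},m_j]$ are played in the order $j=J,\dots,1$. Define
$$
q_j=\min\Big(g_j,\sum_{i\in I_j}\mu_i^2\Big)\quad\text{and}\quad\epsilon_j=g_{j-1}-q_j .
$$
Proposition~\ref{prop:hardy}, with $\gamma=g_{j-1}$, tells us that
\begin{equation}\label{eq:eps}
|\epsilon_j|\le g_{j-1},\qquad E\epsilon_j\le C,\qquad E\epsilon_j^2\le Cg_{j-1}.
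\end{equation}

For $i\in I_j$, let $\tilde\mu_i$ have the sign of $\mu_i$ and the square
$$
\tilde\mu_i^2=\min\Big\{\mu_i^2,\Big(g_j-\sum_{i<k\le m_j}\mu_k^2\Big)_+\Big\}.
$$
These squares sum to $q_j$ over the block. Set $\beta_J=1$ and $\beta_{j-1}=\beta_j(1-q_j/g_j)$, and bet
$$
b_i=\sqrt{\beta_j/g_j}\;\tilde\mu_i\qquad\text{for }i\in I_j,
$$
with $b_i=0$ outside the blocks. This sequence is predictable, and $\|b\|^2=\beta_J-\beta_0\le1$. It has at most $V$ nonzero terms, so it satisfies \eqref{eq:V}. Since $\tilde\mu_i\mu_i\ge\tilde\mu_i^2$, we have
$$
EW_n=E\sum b_i\mu_i\ge E\sum_{j=1}^J\sqrt{\beta_j/g_j}\;q_j=EG_J,
$$
where $G_0=0$ and $G_j=q_j/\sqrt{g_j}+\sqrt{1-q_j/g_j}\;G_{j-1}$.

Cauchy's inequality gives $G_j^2\le q_j+G_{j-1}^2$, so $0\le G_j\le\sqrt{2g_j}$. The shortfall
$$
\Delta_j=2g_j-2\sqrt{g_j}\,G_j
$$
therefore satisfies $|\Delta_j|\le2g_j$. Put $w_j=\sqrt{1+\epsilon_j/g_{j-1}}-1$, and note that $|w_j|\le|\epsilon_j|/g_{j-1}\le1$. Since $g_j-q_j=g_{j-1}(1+w_j)^2$, the recursion for $G_j$ becomes
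\begin{equation}\label{eq:Delta}
\Delta_j-\Delta_{j-1}=\epsilon_j+g_{j-1}w_j^2+w_j\Delta_{j-1}.
\end{equation}

We use this twice. First, it gives $|\Delta_j-\Delta_{j-1}|\le4|\epsilon_j|$. Since $\Delta_0\le4$ and the $g_j$ grow geometrically, \eqref{eq:eps} implies $\|\Delta_j\|_2\le C\sqrt{g_j}$. Second, taking expectations in \eqref{eq:Delta} gives
$$
E(\Delta_j-\Delta_{j-1})\le E\epsilon_j+\frac{E\epsilon_j^2+\|\epsilon_j\|_2\|\Delta_{j-1}\|_2}{g_{j-1}}\le C .
$$
Hence $E\Delta_J\le CJ$, and
$$
(EW_n)^2\ge(EG_J)^2\ge2\sqrt g\,EG_J-g=g-E\Delta_J\ge g-C\log g .
$$
If $g<2$, the zero strategy suffices for the lower bound below. With \eqref{eq:hH} and Proposition~\ref{prop:upper}, we have our main result.

\begin{theorem}[The Entropy Constant]\label{thm:main}
For every zero-sum population with $B>0$ and every integer $1\le V\le n$,
$$
|\Gamma_V(\X)-H_V|\le C\log(2+H_V).
$$
The lower bound is already attained by the expected final gain: some admissible multipliers satisfying \eqref{eq:V} have
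$$
(EW_n)^2\ge\{H_V-C\log(2+H_V)\}B/n .
$$
\end{theorem}

The case $V=n$ is \eqref{eq:main}. For example, if $\X$ consists of $r$ plus ones, $r$ minus ones and any number of zeros, then $\Gamma(\X)\sim\log r$ as $r\to\infty$, uniformly in $n$.

For fixed multipliers, Pozdnyakov and Steele obtain the constant $16\{1+2V_n(a)\}$, while Garsia's inequality shows that no dependence on $V_n(a)$ is needed. For non-anticipating multipliers the dependence is real, and it is logarithmic. One always has $H_V\le1+\log V$, and $H_V=\log V$ when all the $|x_i|$ are equal.

\section{The Discrete Bridge and the Error Term}

Let $n\ge4$ be even, and let $\X$ contain $n/2$ plus ones and $n/2$ minus ones, so $H=\log n$. Extend an admissible strategy to all sequences of signs by betting zero after any impossible history. The extension still has $\sum a_k^2\le1$. Let $P_0$ be the law of independent fair signs. Our sampling law is $P_0$ conditioned on $S_n=0$, an event of probability at least $(2n)^{-1/2}$. Hence $P\le\sqrt{2n}\,P_0$.

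We bound the tail under $P_0$ by the method of Eaton (1974) and Pinelis (2006). Let $\mathcal N$ be standard normal, with density $\varphi$. If $f''$ is convex, then $f(\sqrt t)+f(-\sqrt t)$ is convex in $t\ge0$, so Jensen's inequality gives $\{f(1)+f(-1)\}/2\le Ef(\mathcal N)$. For $u\ge2$, put
$$
s=u-1/u\quad\text{and}\quad\psi(w,\beta)=E(w+\sqrt\beta\,\mathcal N-s)_+^3 .
$$
The second derivative of $\psi$ in $w$ is convex, so $\psi(W_k,1-\sum_{i\le k}a_i^2)$ is a nonnegative $P_0$-supermartingale. It dominates $(W_k-s)_+^3$. Applying this to $a$ and $-a$, we find
$$
P_0(W^*\ge u)\le2u^3E(\mathcal N-s)_+^3\le12u^3s^{-4}\varphi(s)\le Cu^{-1}e^{-u^2/2}.
$$
Now take $u^2=\log n-\log\log n+t$ with $t\ge4$. Then $u^2\ge\frac12\log n$, so $P(W^*\ge u)\le Ce^{-t/2}$. We integrate in $t$, and we take the lower bound from Theorem~\ref{thm:main}.

\begin{proposition}[The Error Term Is Needed]
For the discrete bridge of even length $n\ge4$,
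$$
\log n-C\log(2+\log n)\le\Gamma(\X)\le\log n-\log\log n+C .
$$
In particular, the error in \eqref{eq:main} cannot be replaced by $o(\log H)$ as $H\to\infty$.
\end{proposition}

The factor $1/P_0(S_n=0)$ is familiar as the sure multiplicative gain from proportional betting on the colors of a shuffled deck; see Cover and Thomas (2006, Chapter~6).

\section{Multipliers with a Fixed Total}

Suppose now that $a$ is admissible and that $\sum a_k$ is nonrandom. Then $s_l=-\sum_{m\le l}b_m$ is determined by $b_{l+1},\dots,b_n$, and we may use it in \eqref{eq:parts}. Put $c_1=0$ and, for $m\ge2$,
$$
c_m=b_m+\frac{s_{m-1}}{m-1}\quad\text{and}\quad\kappa_m=\frac{m-1}mc_m^2=b_m^2+\frac{s_{m-1}^2}{m-1}-\frac{s_m^2}m .
$$
The sequence $c$ is predictable, and $\sum\kappa_m=\|b\|^2-s_n^2/n\le1$, so $\|c\|^2\le2$. By \eqref{eq:parts},
$$
\sum_{m>l}b_mY_m=s_l\mu_l+\sum_{m>l}c_md_m\qquad\text{for }l\ge1 .
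$$
Since $s_1\mu_1=-b_1Y_1$, we also have $W_n=\sum c_md_m$. Lemma~\ref{lem:mart} then gives
\begin{equation}\label{eq:total}
\|W^*\|_2\le2\sqrt2+\Big\|\max_{l\ge1}|s_l\mu_l|\Big\|_2 .
\end{equation}

Let $\hat b_j$ be the average of the $j$ largest among $|b_1|,\dots,|b_n|$. This sequence is nonincreasing, $|s_l|\le l\hat b_l$, and Hardy's inequality gives $\|\hat b\|\le2$. If the multipliers always form a rearrangement of one fixed list, then $\hat b$ is nonrandom. In that case, \eqref{eq:maxav} on dyadic blocks gives
$$
E\max_ls_l^2\mu_l^2\le16\sum_{i:\,1\le2^i\le n}2^i\,\hat b_{2^i}^2\le32\|\hat b\|^2\le128 .
$$
With \eqref{eq:total}, this extends Garsia's inequality to adaptive orderings.

\begin{proposition}[Adaptively Ordered Multipliers]
If $a_1,\dots,a_n$ is a non-anticipating rearrangement of a fixed list of real numbers, then
$$
E(W^*)^2\le200\,\frac Bn\sum_ka_k^2 .
$$
\end{proposition}

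When only the total is fixed, the gambler can wait for a large fluctuation of the remaining cards. To control those fluctuations uniformly in $\X$, put
$$
\Pi_l=\sum_{j\le l}|Y_j|\chi_j\quad\text{and}\quad Z=\max_{1\le l\le n}\frac{(l|\mu_l|-\Pi_l)_+}{\sqrt l}.
$$

\begin{lemma}\label{lem:LIL}
As $n\to\infty$, we have $EZ^2\le(2+o(1))\log\log n$, uniformly over zero-sum populations with $B=n$.
\end{lemma}

\begin{proof}
Fix $\theta\in(1,2)$, and put $\lambda=\log\log n$, which we assume exceeds $1$. Let $t$ run through $1,\theta,\theta^2,\dots$, up to the first power that is at least $n$. Let $f_t$ and $g_t$ be the functions
$$
y\one\{y^2\le t/\lambda^2\}\quad\text{and}\quad y\one\{t/\lambda^2<y^2\le t\},
$$
each centered to have mean zero. Define
$$
Z'=\max_t\ \max_{t/\theta<l\le t}\frac{\sqrt t}l\Big|\sum_{j\le l}f_t(Y_j)\Big|,
$$
with $l\le n$, and define $Z''$ in the same way from $g_t$. We have
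$$
y=f_t(y)+g_t(y)+y\one\{y^2>t\}-E[Y;Y^2>t],
$$
and the last term has modulus at most $t^{-1/2}$. Hence $Z\le Z'+Z''+1$.

Each $y^2$ lies in at most $1+2\log\lambda/\log\theta$ of the windows $(t/\lambda^2,t]$. Doob's inequality therefore gives
$$
EZ''^2\le4\theta\sum_tEg_t(Y)^2=o(\lambda).
$$

For $Z'$, note that $|f_t|\le2\sqrt t/\lambda$ and $Ef_t(Y)^2\le1$. By Hoeffding (1963, Theorem~4), the exponential moments of a sum sampled without replacement are at most those for sampling with replacement. We apply Doob's inequality to the exponentials of the averages, and then Bernstein's estimate at the smallest $l$ of each block. There are at most $C_\theta e^\lambda$ blocks, so
$$
P(Z'>u)\le C_\theta\exp\Big\{\lambda-\frac{u^2}{2\theta(1+u/\lambda)}\Big\}.
$$
For $u\le(\theta-1)\lambda$, the fraction is at least $u^2/(2\theta^2)$, and this range contributes at most $2\theta^2\lambda+O_\theta(1)$ to $EZ'^2$. For larger $u$, the fraction is at least $u\lambda(\theta-1)/(2\theta^2)$, and the contribution tends to zero. Finally, let $\theta\downarrow1$.
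\end{proof}

\begin{theorem}[Balanced Multipliers]
Let $\Gamma^0(\X)$ be the best constant for admissible multipliers with $a_1+\cdots+a_n=0$ for every outcome. Then, as $n\to\infty$,
$$
\sup_\X\Gamma^0(\X)=\Big(\frac12+o(1)\Big)\log\log n,
$$
where the supremum is over zero-sum populations of size $n$ with $B>0$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Here $s_n=0$, so $s_l/l=\sum_{m>l}c_m/m$. For $1\le l\le l'$, Cauchy's inequality gives
\begin{equation}\label{eq:window}
\Big(\sum_{l<m\le l'}\frac{c_m}m\Big)^2\le\Big(\frac1l-\frac1{l'}\Big)\sum_{l<m\le l'}\kappa_m,
\end{equation}
where terms with $m>n$ are zero. Fix an integer $r\ge2$. For $1\le i\le r$, let $\tau_i$ be the largest $m\ge2$ with $\sum_{j\ge m}\kappa_j\ge i/r$, and let $\tau_i=1$ if there is none. Then $\{\tau_i=m\}\in\G_m$. On an interval that contains no $\tau_i$, the $\kappa_m$ sum to less than $1/r$. For each $l\ge1$ there are two cases.

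Suppose first that $(l,rl]$ contains no $\tau_i$. Applying \eqref{eq:window} to $(l,rl]$ and to $(rl,\infty)$ gives $|s_l|\le2\sqrt{l/r}$. Since $|\mu_l|\le Z/\sqrt l+\Pi_l/l$, we get
$$
|s_l\mu_l|\le\frac{2Z}{\sqrt r}+\sum_j\tilde c_j|Y_j|\chi_j,\quad\text{where }\tilde c_j=\max_{m\ge j}\frac{|s_m|}m\le\hat b_j .
$$
The sequence $\tilde c$ is predictable. By Lemma~\ref{lem:large}, the last sum, which does not depend on $l$, has $L^2$ norm at most $2\sqrt3$.

Otherwise, let $\tau$ be the largest $\tau_i$ in $(l,rl]$. The indices beyond $\tau$ again contribute at most $2\sqrt{l/r}$ to $|s_l|$. By \eqref{eq:window}, the indices in $(l,\tau]$ contribute at most $\sqrt{l(\tau-l)/\tau}\le\sqrt\tau/2$. Therefore
$$
|s_l\mu_l|\le\Big(\frac12+\frac2{\sqrt r}\Big)\Big(Z+\frac{\Pi_\tau}{\sqrt\tau}+\sqrt\tau\max_{\tau/r\le j\le\tau}|\mu_j-\mu_\tau|\Big).
$$
We bound the last two terms with $\tau=\tau_i$, for each $i$ separately. Lemma~\ref{lem:large}, with the predictable weights $\one\{m\le\tau\}/\sqrt\tau$, gives $E[\Pi_\tau^2/\tau]\le3$. The last term is the maximum modulus of a martingale transform of $d$ with weights
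$$
\frac{\sqrt\tau}{m-1}\one\{\lceil\tau/r\rceil<m\le\tau\}.
$$
These are predictable and their squares sum to at most $2r$, so Lemma~\ref{lem:mart} bounds its second moment by $8r$.

There are only $r$ times $\tau_i$, so the two cases and \eqref{eq:total} give
$$
\|W^*\|_2\le\Big(\frac12+\frac2{\sqrt r}\Big)\|Z\|_2+C_r .
$$
Apply Lemma~\ref{lem:LIL}, let $n\to\infty$, and then let $r\to\infty$.

For the lower bound, take $\lfloor n/2\rfloor$ values of each sign $\pm1$, with one zero if $n$ is odd. We leave this population unscaled, and note that $n/B\ge1$. Put $M=\lfloor n^{1/3}\rfloor$. The law of $(Y_1,\dots,Y_M)$ is within $o(1)$ in total variation of the law of independent fair signs. For such signs, Darling and Erd\H{o}s (1956) show that $\max_{m\le M}m\mu_m^2/(2\log\log M)\to1$ in probability. Hence, for fixed $\eta\in(0,1)$, with probability tending to one there is an even $m\le M$ with
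$$
m\mu_m^2\ge(2-\eta)\log\log n .
$$
Evenness costs nothing here, since an $m$ that satisfies this inequality with $\eta/2$ in place of $\eta$ is large, and removing one term changes the sum by at most one.

Let $\tau$ be the largest such even $m$, and make no bets if there is none. When $\tau$ items remain, bet $\sgn(\mu_\tau)/\sqrt\tau$ on each of the next $\tau/2$ draws, and the opposite amount on each of the last $\tau/2$. These multipliers are admissible and sum to zero. Given $\G_\tau$, the expected gain after the first $\tau/2$ bets is $\sqrt\tau|\mu_\tau|/2$. Thus $E(W^*)^2\ge(1-o(1))\frac14(2-\eta)\log\log n$, and $\eta$ is arbitrary.
\end{proof}

\section{Connections and Open Questions}

The closest earlier work on non-anticipating multipliers that we know is due to Kallenberg. His predictable sampling theorem (1988) implies that ordering a fixed list adaptively does not change the law of the final sum $W_n$. His Wald-type identities (1989; see also 2005, Chapter~5) give moments of predictable sums when totals such as $\sum a_k$ and $\sum a_k^2$ are nonrandom, and our representation $W_n=\sum c_md_m$ is of that kind. The results of the last section concern the whole path, where a fixed list and a fixed total behave differently.

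In the literature on concentration, Waudby-Smith and Ramdas (2020) allow predictable weights on the conditionally centered draws, which removes the drift studied here. Barber (2024) treats the drift for fixed weights and bounded values. In continuous time, the role of Hardy's inequality in integration against a Brownian bridge goes back to Jeulin and Yor (1979), and their work suggests that $\Gamma$ should be unbounded. We have not found its size, or its dependence on the population, in the literature.

Entropy is known to appear in the centering of weighted sums of variables with tails of order $1/t$, as in the pooled St.~Petersburg games of Cs\"org\H{o} and Simons (2006). Lemma~\ref{lem:delta} is a finite-population version of that effect, since $\sum Y_j^2/j$ attaches the weight $p_i$ to the reciprocal of the relative position of $x_i$.

Two finer questions remain open. The discrete bridge shows that $\Gamma(\X)$ can fall short of $H$ by $\log H-C$, but we do not know whether it can exceed $H$ by an unbounded amount. The weak-type inequality of Proposition~\ref{prop:upper} has no logarithmic correction, which makes $\Gamma(\X)\le H+C$ plausible. We also do not know whether the worst constant for $n$ numbers is $\log n-\log\log n+O(1)$.

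\end{document}
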